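# Exact penalization of terminal constraints for systems that are controllable with a loss of regularity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider the problem of steering a linear system in a Hilbert space to rest with a control of minimal $L^2$-norm. Gugat and Zuazua proved that, for exactly controllable systems, the terminal constraint can be replaced by a large multiple of the norm of the terminal state. We assume only that the states of order $s$ in the scale of the generator can be reached in some time $T_0$. Let $0<s<1/2$, and let the initial state be of order greater than $2s$ (order $2s$ suffices for groups and contraction semigroups). We prove that the same penalization is exact for all horizons $T>T_0$ outside a set of Hausdorff dimension at most $2s$, which may depend on the initial state. If the control operator is bounded, this set is empty. Examples show that the bound $1/2$, the dimension $2s$ and the order $2s$ cannot be improved. For groups, and with a suitable time weight in the control cost, we obtain exactness for every finite $s$, every $T>T_0$ and all initial states of order $2s$.

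KEY WORDS: exact penalization; terminal constraint; weak observability; minimal norm control; Hausdorff dimension; Neumann boundary control

## 1. INTRODUCTION

A terminal constraint $x(T)=0$ can be removed from an optimal control problem by adding the term $\gamma\|x(T)\|$ to the cost. This penalization is called *exact* if a finite value of $\gamma$ already produces the solution of the constrained problem. For convex problems, exactness amounts to the existence of a Lagrange multiplier (see, for example, [1]).

Gugat and Zuazua [2, Theorem 1] proved exactness for every *exactly controllable* linear system, extending a result for the vibrating string [3]. Non-smooth tracking terms were treated in [4], under exact controllability of the state or of a nodal profile. Dolgopolik [5] allowed general costs and control constraints, assuming that the target lies in the relative interior of the reachable set. For unconstrained controls and a dense reachable space, this is again exact controllability.

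Exact controllability requires the reachable space to coincide with the space whose norm is penalized. For many systems only smoother states are known to be reachable. An example is the wave equation with $L^2$ Neumann controls in several space dimensions. In this situation, duality gives a multiplier only in a space larger than the state space, which is not enough for exactness.

We show that exactness survives any loss of less than half a derivative, except for a small set of horizons. The control of minimal norm gains regularity in time, and this gain compensates for the loss. We determine the optimal bound for the dimension of the exceptional set. We also give a condition on the control operator, with optimal exponent, under which this set is empty.

The closest regularity results are those of Dehman and Lebeau [6] and Ervedoza and Zuazua [7]. They show that smooth data have smooth multipliers for exactly controllable, time-reversible systems with a cutoff in time in the cost. Our main result, Theorem 1, needs none of these three assumptions. Its proof adapts two ideas from the calculus of variations. Savaré [8] obtained half a derivative by comparing a minimizer with its one-sided translates, and Struwe [9] used the monotonicity of an optimal value to obtain bounds for almost every value of a parameter.

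### 1.1. A motivating example

Let $T>1$ and $s\ge0$. On the circle $\mathbb R/\mathbb Z$, consider the problem

$$
\begin{cases}
\min\ \frac12\|u\|^2_{L^2(0,T)}+\gamma\|y(T)\|_{H^{-s}}\\
\text{subject to}\quad y_t=y_\xi+u(t)\delta_0,\quad y(0)=1.
\end{cases}\tag{1}
$$

In the state space $H^{-s}$, the reachable states are those of $L^2$, so $s$ derivatives are lost. With $u$ extended by zero, we have $y(T,\xi-T)=1+\sum_{n\in\mathbb Z}u(\xi+n)$. Hence the null control of minimal norm is

$$
u(t)=-1/N_T(t),\qquad N_T(\xi)=\#\{n\in\mathbb Z:0<\xi+n<T\}.
$$

By Lemma 1 below, it solves (1) if and only if $\gamma\ge\|1/N_T\|_{H^s}$. If $T$ is not an integer, $1/N_T$ is a step function with jumps. The penalization is then exact for large $\gamma$ precisely when $s<1/2$.

### 1.2. Structure of the paper

Section 2 contains the main theorem and two applications to the wave equation. In Section 3 we show that the exponents in the theorem are optimal. Section 4 treats arbitrary finite losses by means of a weighted control cost.

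## 2. PENALIZATION BY THE STATE SPACE NORM

Let $X$ and $U$ be real Hilbert spaces, and let $A$ generate a strongly continuous semigroup $S(t)$ on $X$. Fix $\omega>0$ larger than its growth bound. For $r\in\mathbb R$, let $X_r$ be the space with norm $\|z\|_r=\|(\omega-A)^rz\|_X$. It is the domain of $(\omega-A)^r$ if $r\ge0$ and a completion of $X$ if $r<0$. We consider the system

$$x'=Ax+Bu,\qquad x(0)=x_0.\tag{2}$$

We assume throughout that $B\in\mathcal L(U,X_{-1})$ is admissible, that is,

$$\Phi_Tu=\int_0^TS(T-t)Bu(t)\,dt$$

defines a bounded operator from $L^2(0,T;U)$ to $X$. Then $x(t)=S(t)x_0+\Phi_tu$ is continuous with values in $X$ [10, Section 4.2].

Controls are extended by zero to $\mathbb R$, and their norms and inner products are taken in $L^2(\mathbb R;U)$. We write $\tau_hu=u(\cdot-h)$. For $h\ge0$ and $u$ supported in $[0,T]$,

$$\Phi_{T+h}u=S(h)\Phi_Tu,\qquad \Phi_{T+h}\tau_hu=\Phi_Tu.\tag{3}$$

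If $u$ is supported in $[h,T]$, then also

$$\Phi_T\tau_{-h}u=S(h)\Phi_Tu.\tag{4}$$

### 2.1. Controllability with a loss

**Definition 1**
Let $s\ge0$. System (2) is *controllable with loss $s$ in time $T_0$* if there is $C_0$ such that every $z\in X_s$ can be written as

$$z=\Phi_{T_0}v,\qquad \|v\|\le C_0\|z\|_s.\tag{5}$$

Exact controllability is the case $s=0$. By (3), for $T\ge T_0$ the state $z$ is also reached at time $T$ by a control that is supported in $[T-T_0,T]$ and satisfies the same bound.

For $x_0\in X_s$ and $T\ge T_0$, we compare the two problems of [2]:

$$
\mathbf{EC}:\ \begin{cases}\min\ \frac12\|u\|^2\\ \text{subject to (2) and }x(T)=0,\end{cases}
\qquad
\mathbf{EP}:\ \begin{cases}\min\ \frac12\|u\|^2+\gamma\|x(T)\|_X\\ \text{subject to (2)},\end{cases}
$$

where $u\in L^2(0,T;U)$. By (5), **EC** is feasible. Both problems have unique solutions, by coercivity and strict convexity. We denote the solution of **EC** by $u_T=u_T[x_0]$. It is orthogonal to $\ker\Phi_T$, depends linearly on $x_0$, and satisfies $\|u_T\|\le C_0\|S(T)x_0\|_s$.

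The following lemma is the classical multiplier criterion in our setting.

**Lemma 1**
The control $u_T$ solves **EP** if and only if $\gamma\ge\gamma_*(T,x_0)$, where

$$\gamma_*(T,x_0)=\sup_{v\in L^2(0,\infty;U),\ \varepsilon>0}\ \frac{|\langle u_T,v\rangle|}{\varepsilon+\|\Phi_Tv\|_X}\in[0,\infty].\tag{6}$$

*Proof*
The objective function $J$ of **EP** satisfies

$$J(u_T+tv)-J(u_T)=t\langle u_T,v\rangle+\tfrac12t^2\|v\|^2+\gamma|t|\,\|\Phi_Tv\|_X.$$

This is nonnegative for all $t\in\mathbb R$ if and only if $|\langle u_T,v\rangle|\le\gamma\|\Phi_Tv\|_X$. □

Thus the horizons for which no penalty parameter is exact form the set

$$E(x_0)=\{T>T_0:\gamma_*(T,x_0)=\infty\}.$$

*Remark 1*
The number $\langle u_T,v\rangle$ depends only on $\Phi_Tv$. If $s=0$, (5) therefore gives $\gamma_*\le C_0\|u_T\|$, which implies [2, Theorem 1]. If $s>0$, this argument only bounds $\langle u_T,v\rangle$ in terms of $\|\Phi_Tv\|_s$.

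### 2.2. Some facts about semigroups

We say that the semigroup satisfies **(Q)** if $\|S(t)\|\le e^{ct}$ for $t\ge0$, for some $c$ and some equivalent Hilbert norm. Contraction semigroups satisfy (Q). So do all groups, with the norm $(\int_0^\infty e^{-2\omega t}\|S(t)z\|_X^2\,dt)^{1/2}$.

Fix $h_0\in(0,1]$ and put $h_j=2^{-j}h_0$. For $a\in\mathbb R$, define

$$m_a(z,h)=h\|z\|_a+\sup_{0\le t\le h}\|S(t)z-z\|_a .$$

We use three standard results [11, Chapters 4 and 5]. For $h\le1$, the quantity $m_a(z,h)$ is equivalent to the $K$-functional of the pair $(X_a,X_{a+1})$. For $0<\rho<1$, the space $X_{a+\rho}$ embeds into $(X_a,X_{a+1})_{\rho,\infty}$. Under (Q), Kato's theorem on maximal accretive operators gives $(X_a,X_{a'})_{\rho,2}=X_{(1-\rho)a+\rho a'}$. Hence, for $0<\rho<1$,

$$\big\|\big(h_j^{-\rho}m_a(z,h_j)\big)_{j\ge0}\big\|_{\ell^p}\le C\|z\|_{a+\rho},\tag{7}$$

with $p=\infty$ in general and with $p=2$ under (Q).

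We also use the means $M_hz=h^{-1}\int_0^hS(t)z\,dt$. Since $AM_hz=(S(h)z-z)/h$, for $h\le1$ we have

$$\|z-M_hz\|_a+h\|M_hz\|_{a+1}\le C\,m_a(z,h).\tag{8}$$

The semigroup law gives $m_a(z,2h)\le C\,m_a(z,h)$ and

$$M_h-M_{2h}=\tfrac12(\mathrm{Id}-S(h))M_h.\tag{9}$$

### 2.3. Exact penalization for a loss of less than one half

**Theorem 1**
Let (2) be controllable with loss $s\in(0,\frac12)$ in time $T_0$. Let $r>2s$; under (Q), the value $r=2s$ is also allowed. Let $I=[T_1,T_2]\subset(T_0,\infty)$.

(i) For every $x_0\in X_r$,

$$\dim_H E(x_0)\le2s.$$

More precisely, for each $\alpha\in(2s,1]$ there is $C$ such that

$$\int_I\gamma_*(T,x_0)^2\,d\nu(T)\le C\|x_0\|_r^2\tag{10}$$

for all $x_0\in X_r$ and all Borel measures $\nu$ on $I$ with $\nu(I')\le|I'|^\alpha$ for every interval $I'$. In particular, for almost every $T>T_0$, the solutions of **EP** and **EC** coincide for all sufficiently large $\gamma$.

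(ii) Assume in addition that, for some $b>s$,

$$\|\Phi_hu\|_X\le Ch^b\|u\|\qquad(0<h\le1).\tag{11}$$

This holds with $b=\frac12$ if $B\in\mathcal L(U,X)$. Then there is $C$ such that, for every $T\in I$ and $x_0\in X_r$, the solutions of **EP** and **EC** coincide whenever $\gamma\ge C\|x_0\|_r$.

*Proof*
Take $h_0=\min\{1,T_1-T_0\}$. Below, $T\in I$ and $0<h\le h_0$, and the constants do not depend on $T$, $h$ or the initial state. For $x\in X_s$, put

$$V(T)=\|u_T[x]\|^2,\qquad D_T(x,h)=\|\tau_hu_T[x]-u_T[x]\|.$$

Then $D_T(\cdot,h)$ is a seminorm, and $D_T(x,h)\le C\|x\|_s$.

*Step 1. Time regularity of the control bounds the penalty parameter.* We claim that

$$\gamma_*(T,x)\le C\|x\|_s+C\big\|\big(h_j^{-s}D_T(x,h_j)\big)_{j\ge0}\big\|_{\ell^q},\tag{12}$$

with $q=1$ in general and with $q=2$ under (Q).

Since $u_T\perp\ker\Phi_T$, the formula $L(\Phi_Tv)=\langle u_T,v\rangle$ defines a linear functional on the range of $\Phi_T$. Let $w\in X_s$. Write $w=\Phi_Tv$, with $v$ supported in $[T-T_0,T]\subset[h_0,T]$ and $\|v\|\le C_0\|w\|_s$. By (4),

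$$L(S(h)w-w)=\langle u_T,\tau_{-h}v-v\rangle=\langle\tau_hu_T-u_T,v\rangle .$$

Therefore

$$|L(w)|\le C\|x\|_s\|w\|_s,\qquad |L(S(h)w-w)|\le C_0D_T(x,h)\|w\|_s.\tag{13}$$

Now let $v\in L^2(0,T;U)$ be any control that vanishes near $t=0$, and put $z=\Phi_Tv$. For small $h$, (4) gives $M_hz=\Phi_T\big(h^{-1}\int_0^h\tau_{-t}v\,dt\big)$. The control in parentheses tends to $v$ as $h\to0$, so $L(M_hz)\to L(z)$. By (9),

$$\langle u_T,v\rangle=L(M_{h_0}z)+\frac12\sum_{j\ge1}L\big((\mathrm{Id}-S(h_j))M_{h_j}z\big).$$

By (8),

$$\|M_{h_j}z\|_s\le Ch_j^{-s}\beta_j,\qquad \beta_j=h_j^{-(1-s)}m_{s-1}(z,h_j).$$

Inequality (7), with $a=s-1$ and $\rho=1-s$, gives $\|(\beta_j)\|_{\ell^p}\le C\|z\|_X$. By (13) and Hölder's inequality, $|\langle u_T,v\rangle|$ is at most $\|\Phi_Tv\|_X$ times the right-hand side of (12). The controls that vanish near $0$ are dense, so (12) follows.

*Step 2. Comparison of two horizons.* If $w$ is feasible for **EC** with horizon $T+h$, orthogonality gives

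$$\|w-u_{T+h}\|^2=\|w\|^2-V(T+h).\tag{14}$$

By (3), we may take $w=u_T$. Thus

$$\|u_T-u_{T+h}\|^2=V(T)-V(T+h).\tag{15}$$

In particular, $V$ is nonincreasing on $(T_0,\infty)$, and $T\mapsto u_T$ is continuous outside a countable set. By (6), $\gamma_*(\cdot,x)$ is lower semicontinuous outside that set. Hence all the functions of $T$ that we integrate are Borel functions, and $E(x)$ is a Borel set.

We call $x$ *normalized* if $x\in X_{s+1}$ and $\|x\|_s=1$, and we then write $\lambda=\|x\|_{s+1}$. Note that $\lambda$ is bounded below by a positive constant. For normalized $x$, (5) provides $g\in L^2(0,T;U)$ with

$$\Phi_Tg=S(T)(x-S(h)x),\qquad\|g\|\le C\min\{1,h\lambda\}.\tag{16}$$

By (3), the control $w=\tau_h(u_T+g)$ satisfies $\Phi_{T+h}w=-S(T+h)x$. Moreover, $\|w\|^2\le V(T)+Ch\lambda$. We apply (14), (15) and (16) to the three terms of

$$\tau_hu_T-u_T=(w-u_{T+h})+(u_{T+h}-u_T)-\tau_hg$$

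and obtain

$$D_T(x,h)^2\le C\big(V(T)-V(T+h)+h\lambda\big).\tag{17}$$

*Step 3. Decomposition of the initial state.* Let $\nu$ be any finite Borel measure on $I$, and put $N(x,h)=\big(\int_ID_T(x,h)^2\,d\nu(T)\big)^{1/2}$. Suppose that, for some $\alpha\in(2s,1]$,

$$N(x,h)\le C(h\lambda)^{\alpha/2}\quad\text{for all normalized }x\text{ and all }h\le h_0.\tag{18}$$

We show that (10) follows, with a constant that depends on $\nu$ only through bounds for $\nu(I)$ and for the constant in (18).

Put $\mu_k=m_s(x_0,h_k)$, $y_0=M_{h_0}x_0$, and $y_k=(M_{h_k}-M_{h_{k-1}})x_0$ for $k\ge1$. By (8),

$$\|y_k\|_s+h_k\|y_k\|_{s+1}\le C\mu_k,\qquad\Big\|x_0-\sum_{k\le j}y_k\Big\|_s\le C\mu_j .$$

By homogeneity, (18) reads $N(y,h)\le C\|y\|_s^{1-\alpha/2}(h\|y\|_{s+1})^{\alpha/2}$ for $y\in X_{s+1}$. We use this for $y_0,\dots,y_j$, and the bound $N(y,h)\le C\|y\|_s$ for the remainder. This gives

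$$h_j^{-s}N(x_0,h_j)\le C\sum_{k\le j}2^{-(\alpha/2-s)(j-k)}\,h_k^{-s}\mu_k .$$

Since $\alpha/2>s$, the inequalities of Minkowski and Young turn (12) into

$$\|\gamma_*(\cdot,x_0)\|_{L^2(\nu)}\le C\|x_0\|_s+C\big\|(h_k^{-s}\mu_k)_k\big\|_{\ell^q}.$$

If $r>2s$, we may assume $r<s+1$. Then (7) gives $h_k^{-s}\mu_k\le Ch_k^{r-2s}\|x_0\|_r$, and we take $q=1$. If $r=2s$ and (Q) holds, we take $q=2$ and use (7) with $a=\rho=s$. In both cases we obtain (10).

*Step 4. Proof of (i).* Let $\nu$ be as in (i), and let $x$ be normalized. Since $V$ is nonincreasing, for each $c\ge0$ the set $\{T\in I:V(T+h)\le c<V(T)\}$ has diameter at most $h$. Its measure is therefore at most $h^\alpha$. Integration over $0\le c\le V(T_1)$ gives

$$\int_I\big(V(T)-V(T+h)\big)\,d\nu(T)\le V(T_1)h^\alpha\le Ch^\alpha .$$

By (17),

$$N(x,h)^2\le C\min\{1,h^\alpha+h\lambda\}\le C(h\lambda)^\alpha.$$

This is (18), so (10) holds.

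Suppose that $\dim_H(E(x_0)\cap I)>\alpha>2s$. By Frostman's lemma [12, Theorem 8.8], $E(x_0)\cap I$ carries a nonzero measure with $\nu(I')\le|I'|^\alpha$ for all intervals $I'$. This contradicts (10). Countably many intervals $I$ cover $(T_0,\infty)$, so (i) follows.

*Step 5. Proof of (ii).* We may assume $b\le\frac12$. Let $x$ be normalized. First let $T$ be such that $\gamma:=\gamma_*(T,x)$ is finite. Write $u_{T+h}=v+\tau_hw$, with $v$ supported in $[0,h]$ and $w$ in $[0,T]$. By (3),

$$S(T)\Phi_hv+\Phi_Tw=-S(T+h)x .$$

With $g$ from (16), the control $w-g$ therefore steers $x$ to $-S(T)\Phi_hv$ in time $T$. Since $u_T$ solves **EP** with parameter $\gamma$, (11) yields

$$V(T)\le\|w-g\|^2+C\gamma h^b\|v\|\le\|w\|^2+\|v\|^2+C(h\lambda+\gamma^2h^{2b}).$$

Here $\|w\|^2+\|v\|^2=V(T+h)$. Hence (17) gives

$$D_T(x,h)\le C\min\{1,(h\lambda)^{1/2}\}+C\min\{1,\gamma h^b\}.\tag{19}$$

For $\beta>s$ and $\mu\ge0$, summing two geometric series gives $\sum_jh_j^{-s}\min\{1,(h_j\mu)^\beta\}\le C\mu^s$. So (12) with $q=1$ and (19) imply

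$$\gamma\le C(1+\lambda^s+\gamma^{s/b}).$$

Because $s/b<1$ and $\gamma<\infty$, we conclude that $\gamma\le C_*\lambda^s$, with $C_*$ independent of $T$ and $x$.

Now let $T\in(T_1,T_2]$ be arbitrary. By (i), there are $t_n\uparrow T$ with $\gamma_*(t_n,x)<\infty$. For every $u\in L^2(0,T;U)$,

$$\tfrac12V(T)\le\tfrac12V(t_n)\le\tfrac12\|u\|^2+C_*\lambda^s\|S(t_n)x+\Phi_{t_n}u\|_X .$$

The state is continuous in time, so in the limit we obtain $\gamma_*(T,x)\le C_*\lambda^s$. The same argument on a slightly larger interval covers $T=T_1$.

Inserting this bound into (19) gives $D_T(x,h)\le C(h\lambda)^b$ for every $T\in I$. This is (18) for the Dirac measure at $T$, with $\alpha=2b>2s$. Step 3 now gives $\gamma_*(T,x_0)\le C\|x_0\|_r$, uniformly on $I$. □

The theorem also allows weaker penalty norms. This includes the case of exactly controllable systems.

**Corollary 1**
Let (2) be controllable with loss $s\ge0$ in time $T_0$, and let $\theta\ge0$ satisfy $0<s+\theta<\frac12$. Let $x_0\in X_r$, where $r>2s+\theta$, or $r=2s+\theta$ under (Q). Then the penalty $\gamma\|x(T)\|_{-\theta}$ is exact for large $\gamma$, for all $T>T_0$ outside a set of Hausdorff dimension at most $2(s+\theta)$. If $B\in\mathcal L(U,X_{-\theta})$, this set is empty.

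*Proof*
In the state space $X_{-\theta}$, the operator $B$ is admissible and the system is controllable with loss $s+\theta$. Apply Theorem 1 in this space. □

### 2.4. Example 1: Neumann boundary control of the wave equation

Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge2$, and consider

$$y_{tt}=\Delta y\ \text{ in }\Omega,\qquad\partial_ny=u\ \text{ on }\partial\Omega,$$

with $U=L^2(\partial\Omega)$. The system is well posed in $X=H^{2/3}(\Omega)\times H^{1/3}(\Omega)'$, but not in the energy space $H^1(\Omega)\times L^2(\Omega)$ [13, 14]. It is not exactly controllable in $X$. Indeed, this would require the traces of the normalized eigenfunctions of frequency $\mu$ to have norm at least $c\mu^{1/3}$, whereas the radial ones have bounded traces. Thus [2, Theorem 1] applies in neither space.

For large $T_0$, all states in $X_{1/3}=H^1(\Omega)\times L^2(\Omega)$ are reachable [15]. So Theorem 1(i) applies with $s=\frac13$. For each initial state in $H^{4/3}(\Omega)\times H^{1/3}(\Omega)$, the penalty

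$$\gamma\sqrt{\|y(T)\|^2_{H^{2/3}(\Omega)}+\|y_t(T)\|^2_{H^{1/3}(\Omega)'}}$$

is exact for large $\gamma$, for all $T>T_0$ outside a set of dimension at most $\frac23$.

### 2.5. Example 2: a degenerate distributed control

Let $\Omega$ be a smooth bounded domain, let $d$ be the distance to $\partial\Omega$, and let $0<s<\frac12$. Consider

$$y_{tt}-\Delta y=d^su\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,$$

with $X=H_0^1(\Omega)\times L^2(\Omega)$ and $U=L^2(\Omega)$. In a disc this system is not exactly controllable, because a sequence of eigenfunctions concentrates at the boundary.

Let $z\in X_s$ and $T_0>0$. Multiplying the free solution with final state $z$ by a cutoff in time, we reach $z$ with a source $f\in L^2(0,T_0;D((-\Delta)^{s/2}))$. Hardy's inequality and interpolation give $\|d^{-s}f\|_{L^2}\le C\|(-\Delta)^{s/2}f\|_{L^2}$. Hence (5) holds. Since $B$ is bounded, Theorem 1(ii) gives exactness for every $T>0$, every $x_0\in X_{2s}$ and $\gamma\ge C_T\|x_0\|_{2s}$.

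## 3. WHY THESE RESTRICTIONS?

We now show that none of the exponents in Theorem 1 can be improved, even for conservative systems.

**Theorem 2**
In each of the following cases there is a system (2) with the stated properties, for which $S$ is a unitary group and which is controllable with loss $s$ in time $T_0=1$.

(a) Let $s\ge\frac12$. There is $x_0\in\ker A$ such that $E(x_0)$ contains all non-integer $T>1$. If $s>\frac12$, then $B$ is bounded.

(b) Let $s>0$. The operator $B$ is bounded, $A$ is unbounded, and $E(x_0)=(1,\infty)$ for all $x_0\in X_s\setminus X_{2s}$.

(c) Let $0<s<\frac12$ and $0\le d<2s$. Inequality (11) holds with $b=s$, and $\dim_HE(x_0)>d$ for some $x_0\in X_{1+s}$.

*Proof*
We start from a unitary group on a Hilbert space $Z$, with scale $Z_r$ and $\omega=1$. We take an admissible $B$ for which the system is exactly controllable in $Z$ in time $1$. In the state space $X=Z_{-s}$, this system is controllable with loss $s$.

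Define the self-adjoint operator $G_T$ on $Z$ by $\langle G_Tz,z\rangle_Z=\int_0^T\|B^*S(t)z\|_U^2\,dt$. With adjoints taken in $Z$, we have $\Phi_T\Phi_T^*=S(T)G_TS(-T)$, and hence $u_T=-\Phi_T^*S(T)G_T^{-1}x_0$. Since $\Phi_T$ maps onto $Z$, formula (6) in the state space $X$ becomes

$$\gamma_*(T,x_0)=\|G_T^{-1}x_0\|_{Z_s}\in[0,\infty].\tag{20}$$

For (a), take the system of Section 1.1: $Z=L^2(\mathbb R/\mathbb Z)$, $S(t)z=z(\cdot+t)$, $B^*z=z(0)$ and $x_0=1$. Then $G_T^{-1}x_0=1/N_T\notin H^{1/2}$ for non-integer $T$. Moreover, $\delta_0\in H^{-s}$ for $s>\frac12$.

For (b), take the same group with $U=Z$ and $B=\mathrm{Id}$. Then $\gamma_*(T,x_0)=\|x_0\|_{2s}/T$.

The proof of (c) uses the classical singular solutions of the conductivity equation on a checkerboard, due to Kellogg [16]. Fix $\varepsilon\in(0,s)$ and put $K=\cot^2(\varepsilon\pi/4)>1$.

*Step 1. A family of systems.* Let $H$ be the space of curl-free fields in $L^2(\mathbb R^2;\mathbb R^2)$, and let $\Pi$ be the orthogonal projection onto $H$. Let $S(t)z(y)=z(y_1+t,y_2)$, with associated scale $H_r$. For $\sigma\in[1,2]$, define

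$$B_\sigma^*z=\Big(\sigma^{-1/2}z,\ \ \sqrt{K-1}\;z(|y_2|,y_2),\ \ \sqrt{K-1}\;z(-\sigma-|y_2|,y_2)\Big).$$

The last two components are functions of $y_2$, measured in $L^2(\mathbb R;\mathbb R^2)$. By the Sobolev inequality in $y_1$, the operator $B_\sigma^*$ is bounded on $H_1$, uniformly in $\sigma$. Its Gramian is $G_{T,\sigma}z=\Pi(w_{T,\sigma}z)$, where

$$w_{T,\sigma}=\frac T\sigma+(K-1)\Big(\mathbf 1_{\{0<y_1-|y_2|<T\}}+\mathbf 1_{\{0<y_1+\sigma+|y_2|<T\}}\Big).$$

Since $T/2\le w_{T,\sigma}\le T+2K$, these systems are admissible and exactly controllable in every positive time, uniformly in $\sigma$.

For $T=h\le1$, the two sets above have horizontal sections of length $h$. Hölder's inequality and the embedding $H^s(\mathbb R)\subset L^{2/(1-2s)}(\mathbb R)$ give

$$\langle G_{h,\sigma}z,z\rangle_H\le Ch^{2s}\|z\|_{H_s}^2.\tag{21}$$

*Step 2. A singular solution at $T=\sigma$.* In the unit disc, $w_{\sigma,\sigma}$ coincides with the function $w$ that equals $K$ for $|y_1|>|y_2|$ and $1$ elsewhere. In polar coordinates, let $F=\varrho^\varepsilon f(\vartheta)$, where $f(\vartheta+\pi)=-f(\vartheta)$ and

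$$
f(\vartheta)=\begin{cases}\cos(\varepsilon\vartheta),&|\vartheta|\le\pi/4,\\ \cot(\varepsilon\pi/4)\,\sin\big(\varepsilon(\pi/2-\vartheta)\big),&\pi/4\le\vartheta\le3\pi/4.\end{cases}
$$

The function $F$ is continuous, and it is harmonic in each of the four sectors. The choice of $K$ makes $wf'$ continuous. Also $|\nabla F|\le C\varrho^{\varepsilon-1}$, so $F\in H^1_{\rm loc}$ and there is no source at the origin. Hence $\operatorname{div}(w\nabla F)=0$ in $\mathbb R^2$.

Let $\chi$ be smooth, radial, supported in the unit disc and equal to $1$ for $\varrho\le\frac12$. Put $\zeta=\nabla(\chi F)\in H$ and $e=\Pi(w\zeta)$. Then $G_{\sigma,\sigma}\zeta=e$ for every $\sigma$. Since $w$ depends only on the angle,

$$\operatorname{div}(w\zeta)=w\,(2\nabla\chi\cdot\nabla F+F\Delta\chi)\in L^2(\mathbb R^2).$$

The symbol of $\Pi$ is $\xi\xi^{\top}/|\xi|^2$, so $\nabla e\in L^2$ and $e\in H_1$.

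By homogeneity, for $h\le\frac14$,

$$\|S(h)\zeta-\zeta\|_H^2\ge\int_{|y|<h}|\nabla F(y_1+h,y_2)-\nabla F(y)|^2\,dy=c_1^2h^{2\varepsilon}.\tag{22}$$

Here $c_1>0$, because $\nabla F$ is unbounded near the origin and bounded near $(h,0)$.

*Step 3. Horizons near $\sigma$.* Let $T\in[1,2]$ and $|T-\sigma|\le\delta\le1$. In the unit disc,

$$|w_{T,\sigma}-w_{\sigma,\sigma}|\le\delta+K\mathbf 1_{W_\delta},\qquad W_\delta=\{y:\ \big|y_1+|y_2|\big|\le\delta\}.$$

By scaling, $\int_{W_\delta}\varrho^{2\varepsilon-2}dy=\delta^{2\varepsilon}\int_{W_1}\varrho^{2\varepsilon-2}dy$. The last integral is finite, since $0<\varepsilon<\frac12$. As $\|G_{T,\sigma}^{-1}\|\le2$, we obtain

$$\|G_{T,\sigma}^{-1}e-\zeta\|_H\le2\|(w_{\sigma,\sigma}-w_{T,\sigma})\zeta\|_{L^2}\le c_2\delta^\varepsilon.$$

Choose $R$ with $c_1R^\varepsilon=2c_2+1$, and put $h=R\delta$. For small $\delta$, (22) gives $\|(S(h)-\mathrm{Id})G_{T,\sigma}^{-1}e\|_H\ge\delta^\varepsilon$. On the other hand, $\|S(h)z-z\|_H\le2h^s\|z\|_{H_s}$ by Plancherel's theorem. Thus

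$$\|G_{T,\sigma}^{-1}e\|_{H_s}\ge c\,\delta^{\varepsilon-s}\tag{23}$$

for all small $\delta$, with $c>0$ independent of $T$ and $\sigma$.

*Step 4. A direct sum.* Take the orthogonal sum of these systems over all pairs of positive integers $(k,n)$ with $n\le k\le2n$, using $\sigma=k/n$. Let $Z$ be its state space. The sum is admissible and exactly controllable. By (21) and duality, it satisfies (11) with $b=s$ in $X=Z_{-s}$.

Let $x_0$ have the components $n^{-1-\varepsilon}e$. Since $\sum_n(n+1)n^{-2-2\varepsilon}<\infty$, we have $x_0\in Z_1=X_{1+s}$. Put $\kappa=(1+\varepsilon)/(s-\varepsilon)>2$.

Suppose that $T\in(1,2)$ satisfies $|T-k/n|\le n^{-\kappa}$ for infinitely many pairs $(k,n)$. By (23) with $\delta=n^{-\kappa}$, infinitely many components of $G_T^{-1}x_0$ have $H_s$-norm at least $c$. By (20), $T\in E(x_0)$.

By the Jarník–Besicovitch theorem [17, Theorem 10.3], the set of such $T$ has Hausdorff dimension $2/\kappa=2(s-\varepsilon)/(1+\varepsilon)$. This exceeds $d$ if $\varepsilon$ is small. □

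## 4. PENALIZATION WITH A WEIGHTED CONTROL COST

For groups, both the bound $s<\frac12$ and the exceptional horizons disappear if the cost forces the control to be switched on and off smoothly. Put

$$\eta(t)=\exp\Big(-\frac1{t(T-t)}\Big)\quad(0<t<T),$$

and $\eta=0$ elsewhere. Let $\mathbf{EC}_\eta$ and $\mathbf{EP}_\eta$ be the problems **EC** and **EP** with $\|u\|^2$ replaced by $\int_0^T\eta^{-1}\|u\|_U^2\,dt$.

The use of a time weight, and of powers of the generator as test functions, is taken from [6, 7]. There the lower order terms are estimated by exact observability. We absorb them by interpolation instead.

**Theorem 3**
Let $S$ be a strongly continuous group, and let (2) be controllable with some loss $s>0$ in time $T_0<T$. There is $C$ such that, for all $x_0\in X_{2s}$ and $\gamma\ge C\|x_0\|_{2s}$, the problems $\mathbf{EP}_\eta$ and $\mathbf{EC}_\eta$ have the same unique solution.

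*Proof*
Let $Y_r$, with norm $|\cdot|_r$, be the scale of $A^*$, so that $Y_{-r}$ is the dual of $X_r$. For $0\le\varepsilon\le1$, define

$$p_\varphi(t)=\big(B^*S(t)^*\varphi,\ \sqrt\varepsilon\,S(t)^*\varphi\big),\qquad\langle\Lambda_\varepsilon\varphi,\zeta\rangle_X=\int\eta\,\langle p_\varphi,p_\zeta\rangle_{U\times X}\,dt .$$

By admissibility, $\Lambda_\varepsilon$ is bounded on $X$. For $\varepsilon>0$ it is coercive, because $S$ is a group. All constants below are independent of $\varepsilon$.

By duality, (5) gives $|\varphi|_{-s}\le C_0\|B^*S(\cdot)^*\varphi\|_{L^2(0,T_0)}$. Applying this to $S((T-T_0)/2)^*\varphi$, we obtain

$$|\varphi|_{-s}\le C\|\eta^{1/2}p_\varphi\|_{L^2}\qquad(\varphi\in X).\tag{24}$$

Let $\varepsilon>0$, $\psi\in\bigcap_rX_r$ and $\varphi=\Lambda_\varepsilon^{-1}\psi$. Since $\|\eta^{1/2}p_\varphi\|_{L^2}^2=\langle\psi,\varphi\rangle_X$, (24) implies

$$|\varphi|_{-s}\le C\|\psi\|_s.\tag{25}$$

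The invertible operator $\Lambda(h)=S(h)\Lambda_\varepsilon S(h)^*$ is given by the same formula as $\Lambda_\varepsilon$, with $\eta(\cdot-h)$ in place of $\eta$. It is therefore a smooth function of $h$ in the operator norm. Hence $S(-h)^*\varphi=\Lambda(h)^{-1}S(h)\psi$ is smooth in $h$, that is, $\varphi\in\bigcap_rY_r$. In particular, $p=p_\varphi$ is smooth and $p^{(j)}=p_{A^{*j}\varphi}$.

Fix an integer $k>s$. Put $\chi=\eta^{1/(2k)}\in C_c^\infty(\mathbb R)$ and $P_j=\|\chi^jp^{(j)}\|_{L^2(0,T)}$. We test the equation $\Lambda_\varepsilon\varphi=\psi$ with $A^{*2k}\varphi$ and apply (24) to $A^{*k}\varphi$. This gives

$$\Big|\int\eta\,\langle p,p^{(2k)}\rangle\,dt\Big|=|\langle A^k\psi,A^{*k}\varphi\rangle_X|\le C\|\psi\|_{s+k}P_k .$$

We integrate by parts $k$ times and use $|\eta^{(k-j)}|\le C\chi^{k+j}$ to obtain

$$P_k\le C\|\psi\|_{s+k}+C\sum_{j<k}P_j .$$

For $1\le j<k$, one integration by parts gives $P_j^2\le P_{j-1}(P_{j+1}+CP_j)$. Hence $P_j\le\delta P_{j+1}+C_\delta P_{j-1}$ for every $\delta>0$. By induction, $P_j\le\delta P_{j+1}+C_\delta P_0$, and therefore $P_j\le\delta P_k+C_\delta P_0$. Since $P_0\le C\|\varphi\|_X$, we get

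$$P_k\le C(\|\psi\|_{s+k}+\|\varphi\|_X).$$

With (24) and (25), this yields

$$|\varphi|_{k-s}\le C\big(|A^{*k}\varphi|_{-s}+|\varphi|_{-s}\big)\le C(\|\psi\|_{s+k}+\|\varphi\|_X).$$

As $-s<0<k-s$, we have $\|\varphi\|_X\le\delta|\varphi|_{k-s}+C_\delta|\varphi|_{-s}$. Using (25) once more, we conclude that

$$|\varphi|_{k-s}\le C\|\psi\|_{s+k}.\tag{26}$$

By density, (25) and (26) extend to $\psi\in X_s$ and $\psi\in X_{s+k}$, respectively. Both $S$ and $S^*$ satisfy (Q), so interpolation with parameter $s/k$ gives

$$\|\Lambda_\varepsilon^{-1}\psi\|_X\le C\|\psi\|_{2s}.$$

Take $\psi=-S(T)x_0$ and let $\varepsilon\to0$. Since $\Lambda_\varepsilon\to\Lambda_0$ in norm, a weak limit point $\varphi$ of $\Lambda_\varepsilon^{-1}\psi$ satisfies $\Lambda_0\varphi=-S(T)x_0$ and $\|\varphi\|_X\le C\|x_0\|_{2s}$.

The control $u=\eta\,\Phi_T^*\varphi$ has finite cost. Because $\eta(T-t)=\eta(t)$, we have $\Phi_Tu=\Lambda_0\varphi$, so $u$ is feasible for $\mathbf{EC}_\eta$. For every $v\ne0$ of finite cost, the objective function $J$ of $\mathbf{EP}_\eta$ satisfies

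$$J(u+v)-J(u)=\frac12\int_0^T\eta^{-1}\|v\|_U^2\,dt+\langle\varphi,\Phi_Tv\rangle_X+\gamma\|\Phi_Tv\|_X .$$

This is positive if $\gamma\ge\|\varphi\|_X$. Hence $u$ is the unique solution of both problems. □

*Remark 2*
As in Corollary 1, Theorem 3 also gives exactness of the penalty $\gamma\|x(T)\|_{-\theta}$ for the weighted cost, for any $\theta>0$, provided that $x_0\in X_{2s+\theta}$. In Example 1, the weighted cost removes the exceptional set of horizons.

## 5. CONCLUSION

Exact penalization of a terminal constraint does not require exact controllability. For the $L^2$ cost and sufficiently regular initial states, a loss of order $s<\frac12$ leaves at most a set of dimension $2s$ of horizons where exactness fails, and none if the control operator is bounded. These bounds are optimal among abstract linear systems. For groups, a weighted cost allows every finite loss.

Our results do not cover systems without a finite loss, such as the heat equation with a localized control. The system in Theorem 2(c) has an infinite-dimensional control space. We do not know whether the dimension bound can be lowered for scalar controls, or whether exceptional horizons actually occur in Example 1.
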